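# A WIDE FIRST LAYER GIVES 3-LAYER RELU NETWORKS THE OPTIMAL GENERALIZATION RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singh, Golatkar and Verma stated a Rademacher bound for three-layer ReLU networks that does not involve the initial middle layer. We show that this layer cannot be omitted, and we determine its cost for over-parameterized networks. Suppose it is drawn at random, as in standard initialization schemes, and the first hidden layer is at least $m$ times wider than the second, where $m$ is the sample size. Then, up to logarithmic factors, the complexity decays as $1/\sqrt m$ and is governed by the spectral norm of the initial middle layer instead of its Frobenius norm. We prove a matching lower bound. The data, the initial first layer and the distances from initialization are arbitrary.

## 1 INTRODUCTION AND RELATED WORK

Trained networks often stay close to their initial weights, which suggests measuring capacity by the distance from initialization. For two layers this gives bounds of order $1/\sqrt m$ with little or no dependence on the width (Neyshabur et al., 2018b; Daniely & Granot, 2024; Lei & Xie, 2026). Singh et al. (2024) proposed a three-layer version, but their inequality can fail when the initial middle layer is nonzero. The valid norm-based bounds of order $1/\sqrt m$ that we know of pay at least the square root of a width at a standard initialization. They pay it either explicitly or through a matrix norm (Bartlett et al., 2017; Neyshabur et al., 2018a; Golowich et al., 2018).

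We prove that widening the first hidden layer removes this factor. Our bound holds for all widths. It consists of a main term, which we show is necessary, and an excess term that vanishes as the first layer grows. The proof does not linearize the network, so any number of units may change their activation patterns.

## 2 GENERALIZATION OF THREE-LAYER RELU NETWORKS

We study the networks
$$f(x)=W[V[Ux]_+]_+,\qquad U\in\mathbb R^{h_1\times d},\quad V\in\mathbb R^{h_2\times h_1},\quad W\in\mathbb R^{c\times h_2}.$$
The sample is $S=\{(x_k,y_k)\}_{k=1}^m$, and $X\in\mathbb R^{d\times m}$ has columns $x_k$. The ramp loss is $\ell_\gamma=\min\{1,[1-\mu/\gamma]_+\}$, where $\mu=f(x)[y]-\max_{i\ne y}f(x)[i]$. It is $2/\gamma$-Lipschitz in $f(x)$ for the $\ell_\infty$ norm. With independent uniform signs $\sigma_k$,
$$\mathcal R_S(\ell_\gamma\circ\mathcal F)=\frac1m\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{k=1}^m\sigma_k\,\ell_\gamma(f(x_k),y_k).$$
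For $c=1$, we write $\mathcal R_S(\mathcal F)$ for the same quantity without the loss.

Let $u_i$ be the rows of $U$ and $w_j$ the columns of $W$. Singh et al. consider the networks $\mathcal F_\Pi$ with parameters in
$$\Pi=\{\|w_j\|\le\delta_j,\ \ |v_{j,i}-v^0_{j,i}|\le\beta_{j,i},\ \ \|u_i-u_i^0\|\le\alpha_i\ \text{ for all }i,j\}.$$
Put $\alpha^2=\sum_i\alpha_i^2$, $\beta^2=\sum_{j,i}\beta_{j,i}^2$ and $\delta^2=\sum_j\delta_j^2$. We also treat the larger set
$$\Pi^+=\{\|W\|_F\le\delta,\ \ \|V-V^0\|_F\le\beta,\ \ \|U-U^0\|_F\le\alpha\},$$
for which the unit-wise radii need not be known before training.

### 2.1 Preliminary Investigation

Theorem 1 of Singh et al. asserts that
$$\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)\le\frac{6\sqrt2}{\gamma m}\,\delta\beta\,\big(\alpha\|X\|_F+\|U^0X\|_F\big).\tag{1}$$
Take $d=h_1=h_2=1$, $c=2$, $x_k=y_k=1$, $U^0=V^0=1$, $\alpha=\beta=0$ and $\delta=\gamma$. The choice $W=0$ has loss $1$ on every example, and $W=(\gamma,0)^\top$ has loss $0$. The left side of (1) is therefore at least $\mathbb E[\sum_k\sigma_k]_+/m>0$, while the right side is zero.

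So $V^0$ must enter the bound. The direct repair replaces $\beta$ by $\beta+\|V^0\|_F$. However, for Gaussian entries of the usual variance $1/h_1$ and $h_2\le h_1$, this Frobenius norm is about $\sqrt{h_2}$, whereas the spectral norm is of order one. Our aim is to pay only the spectral norm.

### 2.2 Generalization Bound

We say that a random matrix $V^0$ has *scale* $\tau$ if it can be coupled with a standard Gaussian matrix $G$ so that $V^0=\tau\,\mathbb E[G\mid V^0]$. This covers independent $N(0,\tau^2)$ entries, as well as uniform and sign entries (Appendix A.2). The sample, $U^0$ and the radii are fixed independently of $V^0$. Throughout, $C$ is a universal constant, and $\lesssim$ hides such a constant.

The difficulty is that the trained first layer may depend on $V^0$ in any way. To handle this, for a random vector $z\in\mathbb R^m$ and a random matrix $\Theta\in\mathbb R^{h_2\times m}$ define
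$$R(z)=\sup\big(\mathbb E\langle z,\eta\rangle^2\big)^{1/2},\qquad N(\Theta)=\sup\mathbb E\big[\zeta^\top\Theta\eta\big].$$
The suprema run over all couplings in which $\eta\sim N(0,I_m)$ and $\zeta\in\mathbb R^{h_2}$ satisfies $\mathbb E[\zeta\zeta^\top\mid\Theta]\preceq I$. For a random matrix $Z$ with rows $z_i$, let $\rho(Z)^2=\sum_iR(z_i)^2$. The following lemma is the main step toward the theorem. All proofs are in the Appendix.

**Lemma 1.** *Let $G\in\mathbb R^{h_2\times h_1}$ be standard Gaussian, and let $Z\in\mathbb R^{h_1\times m}$ be a bounded random matrix with arbitrary dependence on $G$. Then*
$$N(GZ)\le C\Big(\log(2m)\sqrt{h_1}+\sqrt{mh_2}\Big)\rho(Z).$$

Let $H=[U^0X]_+$, and define a main term and an excess term by
$$A=(\beta+\tau\sqrt{h_1})\,\alpha\|X\|_F+(\beta+\tau\sqrt{h_2})\,\|H\|_F,$$
$$B=\tau\sqrt{h_2\min(h_1,m)}\;\alpha\|X\|_F .$$

**Theorem 1.** *Let $V^0$ have scale $\tau$. For all widths, samples, radii, $U^0$ and $\gamma>0$,*
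$$\mathbb E_{V^0}\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)\le C\log^3(2m)\sqrt{\log(2c)}\;\frac{\delta\,(A+B)}{\gamma m}.$$
*For $c=1$,*
$$\mathbb E_{V^0}\mathcal R_S(\mathcal F_\Pi)\le C\log(2m)\,\frac{\delta\,(A+B)}{m}.$$
*Both bounds hold for $\mathcal F_{\Pi^+}$ with an additional factor $\sqrt{\log(2h_1h_2)}$. If $h_1\ge mh_2$, then $B\le A$.*

Take $\tau=1/\sqrt{h_1}$ and hold the other quantities fixed. Then the bound for $\Pi$ is non-increasing in $h_1$, and $A+B$ tends to $(\beta+1)\alpha\|X\|_F+\beta\|H\|_F$. Up to logarithms, over-parameterization thus recovers (1) with one added term.

The whole of $A$ is necessary. Let $X_i$ consist of the columns $x_k$ with $\langle u_i^0,x_k\rangle\ge0$. For $X\neq0$, put $p=h_1^{-1}\sum_i\|X_i\|_F/\|X\|_F$. We have $p=1$ if $U^0=0$, and $\mathbb Ep\ge1/2$ if the rows of $U^0$ are symmetrically distributed.

**Theorem 2.** *Let $c=1$, and let $V^0$ have independent $N(0,\tau^2)$ entries. For all widths, samples, $U^0$ and $\alpha,\beta,\delta$, there are unit-wise radii with these norms such that*
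$$\mathbb E_{V^0}\mathcal R_S(\mathcal F_{\Pi^+})\ge\mathbb E_{V^0}\mathcal R_S(\mathcal F_\Pi)\ge\frac{p\,\delta A}{Cm}.$$

When $h_1\ge mh_2$ and $p$ is bounded below, the two theorems determine the complexity of the scalar class $\mathcal F_{\Pi^+}$ up to logarithms on each individual data set.

## 3 CONCLUSION AND FUTURE WORK

We corrected the unit-wise bound for three-layer ReLU networks and extended it to Frobenius balls. We showed that, with a random middle layer, a wide first layer removes the polynomial dependence on the widths at the optimal rate. The improvement requires over-parameterization. For $h_1\le m$, Theorem 1 is no better than the Frobenius repair, and we do not claim tightness when $B$ dominates $A$. We leave open whether $B$ can be replaced by $\tau\sqrt{h_2}\,\alpha\|X\|_F$ at all widths.

## A APPENDIX

### A.1 Our Rademacher Complexity Bound

For comparison, let $\|x_k\|\le1$, let $\alpha,\beta,\delta,\gamma$ be of order one, and let $\|U^0\|_{\rm op}\lesssim1$. Let $h_2\le h_1$, and let $V^0$ be Gaussian with $\tau=1/\sqrt{h_1}$. Write $u=\alpha+\|U^0\|_F$. The bounds for $\mathcal F_{\Pi^+}$ are then as follows, with logarithmic factors omitted from the polynomial rates.

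| Source | Bound |
|---|---|
| Bartlett et al. (2017) | $\sqrt{h_1/m}$ |
| Golowich et al. (2018) | $u\sqrt{h_2/m}$ |
| Shamir (2026) | $(u^2h_2/m)^{1/4}$ |
| Magen & Shamir (2023), for bounded $u$ | $(\log m)^{-1/2+o(1)}$ |
| **Theorem 1** | $1/\sqrt m+\sqrt{h_2/\max(h_1,m)}$ |

For example, at $h_2=m$ and $h_1=m^2$, the first three bounds are vacuous and Theorem 1 gives $\widetilde O(1/\sqrt m)$.

### A.2 Settings and Standard Facts

**Initializations.** Suppose $V^0$ is centered and $\Pr(|\langle V^0,M\rangle|>\tau t)\le2e^{-t^2/2}$ for all $t\geq0$ and all $\|M\|_F=1$. Then $V^0$ has scale $C\tau$ (van Handel, 2025, Corollary 1.2). This includes independent centered entries bounded by $\tau$.

**Notation.** The letter $\xi$ denotes a fresh standard Gaussian vector or matrix. We write $I(\cdot\,;\cdot)$ for mutual information and $\|Y\|_{L^2}^2=\mathbb E\|Y\|_F^2$. Fernique's functional is
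$$\|z\|_\star=\sup\mathbb E\langle z,\eta\rangle,$$
where the supremum is over couplings with a standard Gaussian $\eta$ of the same dimension. Both $\|z\|_\star$ and $\|z\|_{L^2}$ are at most $R(z)$. Maximizers and optimal couplings are chosen measurably.

We use the following known results.

**(F1) Kantorovich duality** (Villani, 2003, Chapter 2). For square-integrable $z$, there is a proper lower semicontinuous convex function $\psi$, with conjugate $\psi^*$, such that $\mathbb E\psi(z)+\mathbb E\psi^*(\xi)=\|z\|_\star$. Both expectations are finite.

**(F2) Transport inequality** (Talagrand, 1996), applied conditionally. If $G$ is standard Gaussian and $O$ is any random variable, there is a standard Gaussian $G'$, independent of $O$, with $\|G-G'\|_{L^2}^2\le2I(G;O)$.

**(F3) I-MMSE formula** (Guo et al., 2005). Let $\operatorname{mmse}(s)=\|z-\mathbb E[z\mid z+s\xi]\|_{L^2}^2$. Then
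$$I(z;z+s\xi)=\tfrac12\int_0^{s^{-2}}\operatorname{mmse}(t^{-1/2})\,dt.$$

**(F4) Donsker–Varadhan bounds.** For a standard Gaussian $\eta$, uniform signs $\sigma$, a random orthogonal projection $Q$ and a random vector $v$,
$$\mathbb E\|Q\eta\|^2\le4I(\eta;Q)+2\,\mathbb E\operatorname{rank}Q,\qquad \mathbb E\langle\sigma,v\rangle\le\sqrt{2I(\sigma;v)}\,\|v\|_{L^2}.$$
These follow from $\mathbb Ee^{\|Q\eta\|^2/4}=2^{\operatorname{rank}Q/2}$ and $\mathbb Ee^{\langle\sigma,v\rangle}\le e^{\|v\|^2/2}$ for fixed $Q$ and $v$.

**(F5) Sudakov–Fernique inequality** (see Chatterjee, 2005). If two Gaussian vectors have the same mean and all increments of the first have smaller or equal variance, then the first has smaller or equal expected maximum.

### A.3 Related Work

The closest network results are those in Appendix A.1 and the two-layer bounds cited in Section 1. Daniely & Granot (2019) treat deep networks near initialization, but they require smooth activations. Allen-Zhu et al. (2018) study three-layer ReLU networks trained by a variant of SGD, through a local approximation around the initialization.

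Several ideas in our proofs come from earlier work:

- The link between Fernique's functional, information and estimation, recorded in (4), follows Liu (2025) and Zadik (2026).
- Decomposing a law through a noisy observation is in the spirit of Eldan (2020).
- Chaining with mutual information is due to Asadi et al. (2018).
- Lemma 3 adapts the multilevel unbiased descriptions of Daniely & Granot (2019; 2024).
- The discretization of radii in Appendix A.5 and the use of $t=[t]_+-[-t]_+$ in Appendix A.6 have two-layer counterparts in Lei & Xie (2026).

### A.4 Proof of Lemma 1

**Elementary properties.** The quantities $N$ and $\|\cdot\|_\star$ depend only on the law of their argument. We may therefore always draw the test variables from the argument using fresh randomness. This shows that both are subadditive, and that neither increases under conditional expectation. With the same convention, Cauchy–Schwarz gives, for any random matrix $K\in\mathbb R^{h_2\times h_1}$,
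$$N(\Theta)\le\sqrt m\,\|\Theta\|_{L^2},\qquad N(KZ)\le\|K\|_{L^2}\,\rho(Z).\tag{2}$$

Next, let $\Xi$ be a standard Gaussian matrix coupled with $\Theta$, and let $J$ be an independent uniform row index. Testing with $\zeta=\sqrt{h_2}\,e_J$ and $\eta=\Xi^\top e_J$ gives
$$\|\Theta\|_\star\le\sqrt{h_2}\,N(\Theta).\tag{3}$$

Finally, let $Y=z+s\xi$ and $\hat z=\mathbb E[z\mid Y]$, and let $z'$ be a fresh draw from the law of $z$ given $Y$. Since $z-\hat z$ is orthogonal to both $Y$ and $\hat z$,
$$\|z-\hat z\|_{L^2}^2=s\,\mathbb E\langle\hat z,\xi\rangle=s\,\mathbb E\langle z',\xi\rangle.$$
The vector $z'$ has the law of $z$. Together with (F3), this yields
$$\|z-\hat z\|_{L^2}^2\le s\|z\|_\star,\qquad I(z;Y)\le\|z\|_\star/s.\tag{4}$$

We first bound the contribution of a single unit.

**Lemma 2.** *Let $g\sim N(0,I_{h_2})$ be independent of $O$, and let $z\in\mathbb R^m$ be any bounded random vector. Then $M=\mathbb E[gz^\top\mid O]$ satisfies $N(M)\lesssim\log(2m)R(z)$.*

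*Proof.* Let $w=R(z)$, which we may assume is positive. Write $g=g_1$ for a Brownian motion $(g_t)$ independent of $O$, and put $z_t=\mathbb E[z\mid O,(g_u)_{u\le t}]$. Martingale representation gives $dz_t=K_t^\top dg_t$ with $K_t\in\mathbb R^{h_2\times m}$, and
$$M=\int_0^1\mathbb E[K_t\mid O]\,dt,\qquad\int_0^1\|K_t\|_{L^2}^2\,dt\le w^2,\qquad\|z_t\|_\star\le w.$$
We will show that the rows of $K_t$ lie near a low-dimensional subspace determined by a noisy copy of $z_t$.

*Step 1: a convex potential.* Take $\psi$ from (F1) for $z$. Fix $s>0$ and define
$$\Psi(x)=\mathbb E_\xi\min_v\Big\{\frac{\|x-v\|^2}{2s}+\langle\xi,x-v\rangle+2\psi(v)\Big\}.$$
The objective equals $\|x+s\xi-v\|^2/(2s)+2\psi(v)-s\|\xi\|^2/2$. Its minimizer is therefore $\pi(x+s\xi)$, where $\pi$ is the proximal map of $2s\psi$.

The map $\pi$ is the 1-Lipschitz gradient of a convex function. Its Jacobian $D$ exists almost everywhere and is symmetric, with $0\preceq D\preceq I$. Differentiating the smoothed Moreau envelope gives
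$$\nabla^2\Psi(x)=s^{-1}\big(I-\mathbb E_\xi D(x+s\xi)\big).$$

Choosing $v=x$ shows that $\Psi(x)\le2\psi(x)$. Dropping the quadratic term shows that
$$\Psi(x)\ge-2\,\mathbb E\psi^*(\xi/2)\ge-2\,\mathbb E\psi^*(\xi),$$
where the last step is Jensen's inequality. Since $\mathbb E\psi(z_1)\le\mathbb E\psi(z)$, we obtain $\mathbb E\Psi(z_1)-\mathbb E\Psi(z_0)\le2w$. Itô's formula for the bounded martingale $z_t$ now gives
$$\int_0^1\mathbb E\operatorname{tr}\Big[K_t\big(I-D(z_t+s\xi)\big)K_t^\top\Big]dt\le4sw.\tag{5}$$

*Step 2: dimension.* Let $v=\pi(z_t+s\xi)$. Comparing the objective at $v$ and at $z_t$ gives
$$\langle\xi,z_t-v\rangle+2\psi(v)\le2\psi(z_t).$$
Add the Fenchel inequality $2\langle\xi,v\rangle\le2\psi(v)+2\psi^*(\xi)$ and take expectations. Since $\mathbb E\psi(z_t)\le\mathbb E\psi(z)$, this gives $\mathbb E\langle\xi,v\rangle\le2w$. By Gaussian integration by parts,
$$\mathbb E\operatorname{tr}D(z_t+s\xi)\le2w/s.\tag{6}$$

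*Step 3: chaining.* Let $L=\lceil\log_2m\rceil$. For $0\le r\le L$, apply Steps 1 and 2 with $s=w2^{-r}$ and independent noise $\xi_r$. Let $P_r=P_r(t)$ be the spectral projection of $D(z_t+s\xi_r)$ onto the eigenvalues at least $1/2$, and set $P_{-1}=0$.

Since $P_r\preceq2D$ and $I-P_r\preceq2(I-D)$, inequalities (5) and (6) imply
$$\mathbb E\operatorname{rank}P_r\le4\cdot2^r,\qquad\int_0^1\|K_t(I-P_r)\|_{L^2}^2\,dt\le8w^22^{-r}.\tag{7}$$
Both bounds also hold for $r=-1$.

Let $(\zeta,\eta)$ be a test pair for $M$, drawn from $M$ with fresh randomness. Let $Q_r$ project onto the sum of the ranges of $P_r$ and $P_{r-1}$. It is a function of at most two independently noised copies of $z_t$. Data processing and (4) give $I(\eta;Q_r)\le2^r+2^{r-1}$. By (F4) and (7), $\mathbb E\|Q_r\eta\|^2\lesssim2^r$ for each $t$.

Since $P_r-P_{r-1}=(P_r-P_{r-1})Q_r$,
$$\mathbb E\,\zeta^\top M\eta=\sum_{r=0}^L\int_0^1\mathbb E\,\zeta^\top K_t(P_r-P_{r-1})Q_r\eta\,dt+\int_0^1\mathbb E\,\zeta^\top K_t(I-P_L)\eta\,dt.$$
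Conditionally on $O$, the Brownian motion and the noises $\xi_r$, the second moment matrix of $\zeta$ is at most $I$. By Cauchy–Schwarz and (7), each term of the sum is therefore $\lesssim w2^{-r/2}\cdot2^{r/2}=w$. The last integral is $\lesssim w2^{-L/2}\sqrt m\le w$. ∎

*Proof of Lemma 1.* Let $\Theta=GZ$ and $\rho=\rho(Z)$, which we may assume is positive. Let $\nu=N(\Theta)$, which is finite by (2). Observe $O=\Theta+s\xi$ with $s=\rho/\sqrt m$. By (3), (4) and data processing,
$$\|\Theta-\mathbb E[\Theta\mid O]\|_{L^2}^2\le s\sqrt{h_2}\,\nu,\qquad I(G;O)\le\sqrt{h_2}\,\nu/s.$$

By (F2), there is a standard Gaussian $G'$ independent of $O$ with $\|G-G'\|_{L^2}^2\le2\sqrt{h_2}\,\nu/s$. Write $g_i'$ for its columns and $z_i$ for the rows of $Z$. Then
$$\Theta=\big(\Theta-\mathbb E[\Theta\mid O]\big)+\mathbb E[(G-G')Z\mid O]+\sum_{i=1}^{h_1}\mathbb E[g_i'z_i^\top\mid O].$$

Bound the first two terms by (2), using that conditioning does not increase $N$. Bound each remaining term by Lemma 2, and use $\sum_iR(z_i)\le\sqrt{h_1}\,\rho$. This gives
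$$\nu\le(1+\sqrt2)\Big(\sqrt{mh_2}\,\rho\,\nu\Big)^{1/2}+C\log(2m)\sqrt{h_1}\,\rho.$$
The first term on the right is at most $\nu/2+3\sqrt{mh_2}\,\rho$. Rearranging proves the lemma. ∎

### A.5 Proof of Theorem 1

We need two facts about the last two layers. The first is that, for $z$ with finitely many values,
$$\|[z]_+\|_\star\le\|z\|_\star.\tag{8}$$
To see this, take $\psi$ from (F1) and let $v$ range over the values of $z$. For any coupling,
$$\mathbb E\langle[z]_+,\eta\rangle\le\mathbb E\psi(z)+\mathbb E\max_v\{\langle[v]_+,\eta\rangle-\psi(v)\}\le\mathbb E\psi(z)+\mathbb E\psi^*(\eta),$$
where the second inequality uses (F5).

The second fact handles the multi-class loss. Write $\|\phi\|_{\star\mid T}$ for Fernique's functional of the conditional law of $\phi$ given $T$.

**Lemma 3.** *Let $b\in\mathbb R^c$ and $\phi\in\mathbb R^m$ be random, with $\|b\|\le1$, and put $F=\mathbb E[b\phi^\top\mid\sigma]$. Let $T$ be independent of $\sigma$, and let $q=\mathbb E\|\phi\|_{\star\mid T}+\|\phi\|_{L^2}$. Suppose the $k$th coordinate of $\Lambda:\mathbb R^{c\times m}\to\mathbb R^m$ is a function of the $k$th column that is 1-Lipschitz for $\ell_\infty$. Then*
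$$\mathbb E\langle\sigma,\Lambda(F)\rangle\lesssim q\log^2(2m)\sqrt{\log(2c)}.$$

*Proof.* Assume $0<q<\infty$. For $r\ge0$, let $Y_r=\phi+q2^{-r}\xi_r$ and $\phi_r=\mathbb E[\phi\mid T,Y_r]$. Put $\phi_{-1}=0$ and $\Delta_r=\phi_r-\phi_{r-1}$. Applying (4) conditionally on $T$ gives
$$\|\phi-\phi_r\|_{L^2}^2\le q^22^{-r},\qquad\|\Delta_r\|_{L^2}^2\le6q^22^{-r},\qquad I(\phi;Y_r\mid T)\le2^r.$$

A *message of level $r$* is the tuple $(T,Y_r,Y_{r-1},b+\xi)$, with $Y_{-1}$ omitted. The variable $T$ is independent of $\sigma$, the noises are independent, and $I(b;b+\xi\mid T)\le1/2$. So a message of level $r$ has information at most $2^{r+1}$ about $\sigma$.

Let $L=\lceil\log_2m\rceil$. For each $0\le r\le n\le L$, draw $2^{n-r}$ messages of level $r$, all independently given $\sigma$. Define $F^n$ by averaging $(b+\xi)\Delta_r^\top$ over these messages and summing over $r\le n$. Conditional independence shows that the messages used for $F^n$ have total information at most $(n+1)2^{n+1}$ about $\sigma$.

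The error $F^n-F$ has three parts.

1. The bias $\mathbb E[b(\phi_n-\phi)^\top\mid\sigma]$ has squared $L^2$ norm at most $q^22^{-n}$.
2. The sampling error of the terms $b\Delta_r^\top$ has squared $L^2$ norm at most $\sum_{r\le n}2^{r-n}\|\Delta_r\|_{L^2}^2\le6(n+1)q^22^{-n}$.
3. Given the $\Delta$'s, the terms $\xi\Delta_r^\top$ contribute a vector with law $N(0,v_kI_c)$ to column $k$, where $\sum_k\mathbb Ev_k\le6(n+1)q^22^{-n}$. Its expected squared $\ell_\infty$ norm is $\lesssim v_k\log(2c)$.

Hence
$$\|\Lambda(F^n)-\Lambda(F)\|_{L^2}^2\lesssim(n+1)q^22^{-n}\log(2c).$$
Set $F^{-1}=0$, and note that $\|\Lambda(F)-\Lambda(0)\|_{L^2}\le q$. By (F4),
$$\mathbb E\langle\sigma,\Lambda(F^n)-\Lambda(F^{n-1})\rangle\lesssim(n+1)\,q\sqrt{\log(2c)}.$$
By Cauchy–Schwarz, $\mathbb E\langle\sigma,\Lambda(F)-\Lambda(F^L)\rangle\lesssim q\sqrt{(L+1)\log(2c)}$. Since $\mathbb E\langle\sigma,\Lambda(0)\rangle=0$, summing these bounds proves the lemma. ∎

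*Proof of Theorem 1.* We treat both parameter sets together, with $\kappa=1$ for $\Pi$ and $\kappa=\sqrt{\log(2h_1h_2)}$ for $\Pi^+$. Assume $\delta>0$. Let $(W,V,U)$ attain the Rademacher supremum, as a function of $(V^0,\sigma)$. Put $Z=[UX]_+-H$, so that $\|Z\|_F\le\alpha\|X\|_F$. The second-layer pre-activations are
$$\Theta=V^0H+V^0Z+(V-V^0)(H+Z).\tag{9}$$

*Step 1: the first layer.* For $t>0$, let
$$n_{i,t}(\eta)=t^{-1}\sup_{\|v\|\le t}\big|\big\langle\eta,\,[X^\top(u_i^0+v)]_+-[X^\top u_i^0]_+\big\rangle\big|.$$
By (F5), its Gaussian mean is at most $2\|X\|_F$. It is also $\|X\|_F$-Lipschitz in $\eta$. By Gaussian concentration and a union bound, the maximum of $n$ such variables has second moment $\lesssim\log(2n)\|X\|_F^2$ under any coupling.

For $\Pi$, the case $n=1$ gives $R(z_i)\lesssim\alpha_i\|X\|_F$.

For $\Pi^+$, round $\|u_i-u_i^0\|$ up to a positive multiple $t_i$ of $\alpha/\sqrt{h_1}$ (if $\alpha=0$, then $Z=0$). Each $t_i$ has at most $h_1$ possible values, and $\sum_it_i^2\le4\alpha^2$. For any coupled standard Gaussians $\eta_i$,
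$$\sum_i\langle z_i,\eta_i\rangle^2\le4\alpha^2\max_{i,t}n_{i,t}(\eta_i)^2,$$
where the maximum has at most $h_1^2$ terms. In both cases,
$$\rho(Z)\lesssim\kappa\,\alpha\|X\|_F.\tag{10}$$

*Step 2: the middle layer.* Take $G$ from the definition of scale, with $(G,V^0)$ independent of $\sigma$. Then $V^0Z=\tau\,\mathbb E[GZ\mid V^0,\sigma]$, so $N(V^0Z)\le\tau N(GZ)$. Also, (2) gives $N(V^0Z)\le\tau\sqrt{h_1h_2}\,\rho(Z)$. Combining these with Lemma 1,
$$N(V^0Z)\lesssim\tau\Big(\log(2m)\sqrt{h_1}+\sqrt{h_2\min(h_1,m)}\Big)\rho(Z).\tag{11}$$
Since $H$ is deterministic, $\rho(H)=\|H\|_F$. So (2) also gives
$$N\big((V-V^0)(H+Z)\big)\le\beta\big(\|H\|_F+\rho(Z)\big).\tag{12}$$
Jensen's inequality and the standard bound on the spectral norm of a Gaussian matrix give
$$\|V^0H\|_{L^2}\le\tau\sqrt{h_2}\,\|H\|_F,\qquad \mathbb E\|V^0\|_{\rm op}^2\lesssim\tau^2(h_1+h_2).$$
By (9), it follows that $\|\Theta\|_{L^2}\lesssim A+B$.

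*Step 3: sampling an output unit.* For $\Pi$, keep the given radii $\delta_j$. For $\Pi^+$, choose $\delta_j\ge\|w_j\|$, as functions of $(V^0,\sigma)$, with $\sum_j\delta_j^2=\delta^2$. Given $(V^0,\sigma)$, draw $J=j$ with probability $\delta_j^2/\delta^2$, and set
$$\zeta=(\delta/\delta_J)\,e_J,\qquad b=w_J/\delta_J,\qquad\phi=\delta\,[\Theta^\top\zeta]_+.$$
Then $\|b\|\le1$, and
$$\mathbb E[\zeta\zeta^\top\mid V^0,\sigma]\preceq I,\qquad\mathbb E[b\phi^\top\mid V^0,\sigma]=W[\Theta]_+.$$
Let $T=J$ for $\Pi$, and let $T$ be constant for $\Pi^+$. In both cases $T$ is independent of $(V^0,\sigma)$.

Given $(V^0,T)$, the vector $\Theta^\top\zeta$ has finitely many values. Couple it optimally with a standard Gaussian $\eta$, conditionally on $(V^0,T)$. Then $\eta$ is independent of $(V^0,T)$, and (8) gives
$$\mathbb E\|\phi\|_{\star\mid V^0,T}\le\delta\,\mathbb E\,\zeta^\top\Theta\eta.$$

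The pair $(\zeta,\eta)$ is a valid test pair for the last two terms of (9), so (11) and (12) bound their contributions. For the first term, let $\hat\theta_j$ be a unit vector along row $j$ of $V^0H$. Then
$$\mathbb E\,\zeta^\top V^0H\eta\le\|V^0H\|_{L^2}\,\|\langle\hat\theta_J,\eta\rangle\|_{L^2}\lesssim\kappa\,\tau\sqrt{h_2}\,\|H\|_F.$$
Indeed, for $\Pi$ the vector $\eta$ is independent of $\hat\theta_J$. For $\Pi^+$ we bound $|\langle\hat\theta_J,\eta\rangle|$ by the largest of $h_2$ absolute standard normal variables.

We also have $\|\phi\|_{L^2}\le\delta\|\Theta\|_{L^2}$. Let $q(V^0)$ be the quantity $q$ of Lemma 3, computed conditionally on $V^0$. The estimates above and (10) give
$$\mathbb E\,q(V^0)\lesssim\kappa\log(2m)\,\delta\,(A+B).$$

*Step 4: the loss.* Apply Lemma 3 conditionally on $V^0$, with $\Lambda(F)_k=\frac\gamma2\ell_\gamma(F_k,y_k)$, where $F_k$ is the $k$th column. Averaging over $V^0$ and multiplying by $2/(\gamma m)$ proves the bound for the ramp loss.

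For $c=1$ without the loss, take $\eta$ independent of $(V^0,T)$ with signs $\sigma$ and fresh Gaussian magnitudes. Then
$$m\,\mathbb E\mathcal R_S=\mathbb E\,b\langle\sigma,\phi\rangle\le\sqrt{\pi/2}\;\mathbb E|\langle\eta,\phi\rangle|.$$
Work conditionally on $(V^0,T)$, and let $O\in\{\pm1\}$ be the sign of $\langle\eta,\phi\rangle$. Since $I(\eta;O)\le\log2$, (F2) gives a standard Gaussian $\eta'$ independent of $O$ with $\|\eta-\eta'\|_{L^2}^2\le2\log2$. The vector $O\eta'$ is standard Gaussian, so conditionally
$$\mathbb E|\langle\eta,\phi\rangle|\le\|\phi\|_\star+\sqrt{2\log2}\,\|\phi\|_{L^2}.$$
Averaging gives $m\,\mathbb E\mathcal R_S\lesssim\mathbb Eq(V^0)$, which is the scalar bound. ∎

### A.6 Proof of Theorem 2

*Proof.* Take $\alpha_i=\alpha/\sqrt{h_1}$ and $\delta_j=\delta/\sqrt{h_2}$. For fixed $\sigma$, the vector $a=[UX]_+\sigma$ ranges over a product of intervals $\prod_iI_i$. Let $l_i$ be the half-length of $I_i$, and let $r_i=\mathbb E_\sigma\max_{t\in I_i}|t|$.

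Put $t_k=\langle u_i^0,x_k\rangle$ and $\chi_k(t)=[t_k+t]_+-[t_k-t]_+$. Comparing the weights $u_i^0+v$ and $u_i^0-v$ gives
$$2l_i\ge\sup_{\|v\|\le\alpha_i}\sum_k\sigma_k\,\chi_k(\langle v,x_k\rangle).$$
If $t_k\ge0$, then $\chi_k$ has slope at least one, so its inverse is 1-Lipschitz. Apply the Rademacher contraction principle with $\chi_k^{-1}$ on these coordinates and the zero map on the others. With the Khintchine–Kahane inequality, this gives $\mathbb El_i\gtrsim\alpha_i\|X_i\|_F$.

We also have $r_i\ge\mathbb El_i$ and $r_i\ge\mathbb E|(H\sigma)_i|$. Hence
$$\sum_i\mathbb El_i\gtrsim p\sqrt{h_1}\,\alpha\|X\|_F,\qquad\|r\|\gtrsim p\,\alpha\|X\|_F+\|H\|_F.$$

Choose $\beta_{j,i}=\beta r_i/(\sqrt{h_2}\|r\|)$, or any radii of norm $\beta$ if $r=0$. Optimize over $W$, and then use $t=[t]_+-[-t]_+$ together with the symmetry of $V^0$. This gives
$$m\,\mathbb E\mathcal R_S(\mathcal F_\Pi)\ge\frac{\delta}{2\sqrt{h_2}}\,\mathbb E\sup_{V,a}\|Va\|_1=\frac{\delta}{2\sqrt{h_2}}\,\mathbb E\sup_a\Big(\|V^0a\|_1+\sum_{j,i}\beta_{j,i}|a_i|\Big).$$

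We bound the last expectation from below in three ways.

1. Maximizing every $|a_i|$ gives at least $\sqrt{h_2}\,\beta\|r\|$.
2. Taking $a=H\sigma$ gives at least a constant times $\tau h_2\|H\|_F$.
3. We have $\sup_a\|V^0a\|_1\ge\sup_a|\mathbf 1^\top V^0a|\ge\sum_i|(\mathbf 1^\top V^0)_i|\,l_i$. The expectation of the last sum is $\tau\sqrt{2h_2/\pi}\sum_i\mathbb El_i$.

Averaging the three bounds and using $p\le1$ gives $m\,\mathbb E\mathcal R_S(\mathcal F_\Pi)\gtrsim p\,\delta A$. ∎

The lower bound also transfers to the ramp loss at large margins. Take $c=2$ and set the second row of $W$ to zero. Once $\gamma$ exceeds all absolute outputs on $S$, the loss is $1-[\pm f]_+/\gamma$, with the sign determined by the label. The scalar class is symmetric, so $\gamma\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)$ is then at least half of the scalar complexity. By Fatou's lemma,
$$\liminf_{\gamma\to\infty}\ \gamma\,\mathbb E_{V^0}\mathcal R_S(\ell_\gamma\circ\mathcal F_\Pi)\gtrsim\frac{p\,\delta A}{m}.$$
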